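# Depth-Independent Generalization Error Bounds for Unfolded Iterative Soft Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case sample complexity of arbitrarily deep networks obtained by unfolding the iterative soft thresholding algorithm (ISTA). For $K$ shared weights, $L$ layers with learned stepsizes and $m$ samples, the known generalization bound has order $\sqrt{(K+L)\log(L)/m}$. We prove the bound $C\sqrt{Ks/m}$, simultaneously for all depths and all stepsize schedules in the standard stable range. Here $C$ is absolute and $s=\lambda_{\min}^{-2}$ is the sparsity level enforced by the normalized threshold. No contraction, incoherence or uniqueness assumption is needed, and the Lasso decoder is included as a limit. A lower bound shows that the rate is optimal up to a constant. For general weight-sharing patterns, the depth is replaced by the number of changes of weights. In contrast, learning a separate threshold in each layer requires polynomially many samples in the depth, already in dimension three.

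## 1 Introduction

Unfolding turns an iterative reconstruction method into a neural network whose parameters can be fitted to data. The basic example is ISTA [4], whose learned version goes back to Gregor and LeCun [5]. When the layers share their weights, additional layers add no weights and only solve the same convex problem more accurately. It is therefore natural to ask whether this additional computation must be paid for with additional training data.

Schnoor, Behboodi and Rauhut [1] bounded the generalization error of such networks by $\sqrt{K\log(L)/m}$ for fixed stepsizes and thresholds, and by $\sqrt{(K+L)\log(L)/m}$ when these are learned in every layer. Both bounds diverge with $L$, so they say nothing about the variational decoder that the network approximates. Their synthetic experiments led them to suspect that the logarithm is unavoidable in general.

We show that for shared weights and a shared regularization parameter the cost of depth saturates, and we find the level at which it does so. The factor $\log L$ can be capped at the sparsity level $s$ set by the threshold, and this cap is optimal. The term linear in $L$, which accounts for the stepsizes, can be removed altogether. With the convention of [1] that only $K$, $L$ and $m$ vary, the bound becomes $\sqrt{K/m}$.

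A better Lipschitz estimate cannot give this result, because the limiting decoder is discontinuous in its weights. We instead compare the network with a gradient flow and show that this flow moves appreciably on only a bounded number of time scales. The scales may be arbitrarily far apart, but the motion on each is determined by the signs of finitely many polynomials in the weights. Counting these sign patterns replaces covering the parameter space.

Section 2 describes the networks and earlier work. Section 3 states the results and gives examples. Section 4 collects the tools, Section 5 proves the upper bounds, and Section 6 proves the lower bounds.

## 2 Unfolded Iterative Algorithms

### 2.1 Motivation: the limit of infinite depth

To recover $x$ from $y=Ax$ with a dictionary $\Phi$, one puts $B=A\Phi$, minimizes the Lasso functional

$$F(z)=f(z)+\lambda\|z\|_1,\qquad f(z)=\tfrac12\|Bz-y\|^2, \tag{1}$$

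and returns $\Phi z$. One ISTA step, and hence one layer, is

$$T_\tau z=S_{\tau\lambda}\big(z-\tau B^\top(Bz-y)\big),$$

where $S_\mu(t)=\operatorname{sign}(t)(|t|-\mu)_+$ acts entrywise.

Take $y=1$, $\lambda=1/4$ and the row $B=(b_1,b_2)$ with both entries close to $1/2$. The minimizer is close to $(1,0)$ if $b_1>b_2$ and close to $(0,1)$ if $b_1<b_2$. The networks therefore have no modulus of continuity in $B$ that is uniform in the depth.

### 2.2 A general setup

Let $K\ge1$, and let $w\mapsto B(w)\in\mathbb R^{n\times N}$ and $w\mapsto D(w)\in\mathbb R^{N'\times N}$ be affine maps on $\mathbb R^K$. Let $\mathcal W\subset\mathbb R^K$ be any set on which $\|B(w)\|\le1$ and $\|D(w)\|\le1$. Fix $s\ge2$. We consider the decoders

$$h(y)=\sigma\big(D(w)\,T_{\tau_L}\cdots T_{\tau_1}0\big),\qquad w\in\mathcal W,\quad \lambda\in[s^{-1/2},1],\quad \tau_1,\dots,\tau_L\in(0,1]. \tag{2}$$

The layers use $B=B(w)$, and $\sigma$ is the projection onto the Euclidean unit ball. All of $w,\lambda,\tau_1,\dots,\tau_L$ are trainable. Every hidden state has at most $4s$ nonzero entries (Section 4.2), which explains the name sparsity level.

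The unit bounds are a normalization. If the matrices are bounded by $B_\infty$ and the data by $B_{\rm in}$, then $s=(B_\infty B_{\rm in}/\lambda_{\min})^2$. The stepsize condition becomes $\tau_lB_\infty^2\le1$, as in [1, Corollary 3.1]. Unlike [1], we omit pooling and require an affine parameterization. The dictionary and convolutional examples of that paper have this form.

### 2.3 Hypothesis class and loss function

Let $\mathcal H^L$ consist of all decoders (2) with at most $L$ layers, and put $\mathcal H^\infty=\bigcup_L\mathcal H^L$. The samples $(x_i,y_i)$, $i\in[m]$, are drawn independently from a distribution with $\|x\|\le1$ and $\|y\|\le1$ almost surely. The loss is $\ell(h,x,y)=\|h(y)-x\|\in[0,2]$, and the generalization error is

$$\mathrm{GE}(h)=\Big|\mathbb E\,\ell(h,x,y)-\frac1m\sum_{i=1}^m\ell(h,x_i,y_i)\Big|.$$

### 2.4 Related work

The closest results are [1] and its predecessor [2]. The recent survey [3] also states a bound logarithmic in $L$. Shultzman et al. [6] obtain bounds that do not increase with depth by restricting the $\ell_\infty$ operator norms of the layer matrices. Such restrictions do not follow from the ISTA stepsize condition. Other results that remain finite at infinite depth assume strong convexity [7] or contractivity [8].

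For exact Lasso codes, Mehta and Gray [9] use incoherence and margin conditions, and Balcan et al. [10] exploit the piecewise rational dependence on the regularization parameters. Learning stepsizes was studied by Gupta and Roughgarden [11], and learning whole schedules by Sharma [12], who also treats nonconvex objectives. Their bounds grow polynomially with the number of iterations.

Several ingredients of our proofs are borrowed. Counting polynomial sign patterns is classical in learning theory [13]. Lemma 4.2 adapts the error estimate of Nochetto, Savaré and Verdi [14] to forward–backward steps. Lemma 5.3 is in the spirit of safe screening [15], and the subsampling argument in Section 5.4 is Dudley's [16]. The lower bound combines bit extraction [17] with the representation of ReLU networks by weakly coupled convex energies [18]. The main new step is Theorem 5.5, which compares two gradient flows over unbounded times through finitely many sign conditions.

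### 2.5 Notation

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $[m]=\{1,\dots,m\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We put $R=\sqrt s$ and $\mathbb B=\{z:\|z\|\le R\}$. For two maps, $\|P-P'\|_{\mathbb B}=\sup_{z\in\mathbb B}\|Pz-P'z\|$. A functional (1) is *admissible* if $\|B\|\le1$, $\|y\|\le1$ and $1/R\le\lambda\le1$. Primes mark objects belonging to a second functional $F'$.

## 3 Main Result

### 3.1 Bounding the generalization error

**Theorem 3.1.** Let $L\in\mathbb N\cup\{\infty\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$,

$$\sup_{h\in\mathcal H^L}\mathrm{GE}(h)\le C\sqrt{\frac{K\min\{s,\log(sL)\}+\sqrt s\,\log^2 s+\log(1/\delta)}{m}} .$$

In particular, with probability at least $1-\delta$,

$$\sup_{h\in\mathcal H^\infty}\mathrm{GE}(h)\le C\sqrt{\frac{Ks+\log(1/\delta)}{m}} . \tag{3}$$

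The product $Ks$ cannot be improved, even for noiseless dictionary learning.

**Theorem 3.2.** Let $K\ge1$, $s\ge1024$ and $N\ge2\sqrt K+s/2$. Let $A\in\mathbb R^{(N-1)\times N}$ delete the last coordinate. There are an affine $K$-parameter family of dictionaries $\Phi(w)\in\mathbb R^{N\times N}$, with $\|\Phi(w)\|\le1$ on $\mathcal W$, and a distribution with $y=Ax$, such that for $B=A\Phi$, $D=\Phi$ and every $m$,

$$\mathbb E\sup_{h\in\mathcal H^\infty}\mathrm{GE}(h)\ge c\min\Big\{1,\sqrt{Ks/m}\Big\}.$$

This holds already for $\lambda=s^{-1/2}$, $\tau_l=1$ and one sufficiently large depth.

Next we allow the general sharing patterns of [1]. Layer $l$ now has its own affine map $B_l(w)$, with $\|B_l(w)\|\le1$ on $\mathcal W$. It has a fixed stepsize $\tau_l\in(0,1]$ and a fixed threshold $\lambda_l\in[s^{-1/2},1]$. A *run* is a maximal sequence of consecutive layers with the same map $B_l$ and the same $\lambda_l$.

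**Theorem 3.3.** If the architecture has $L^*$ runs, of any lengths, then with probability at least $1-\delta$,

$$\sup_{w\in\mathcal W}\mathrm{GE}(h_w)\le C\sqrt{\frac{K(s+\log L^*)+\log(1/\delta)}{m}} .$$

Stepsizes and thresholds contribute terms of the same form in [1]. The last result shows that they behave differently.

**Theorem 3.4.** For every $L\ge9^4$ there are fixed matrices $B,D\in\mathbb R^{3\times3}$ of norm at most one and a distribution with the following property. The networks with at most $L$ layers, stepsizes $\tau_l=1$ and separately learned thresholds $\lambda_l\in[1/8,1/4]$ satisfy, for every $m$,

$$\mathbb E\sup_h\mathrm{GE}(h)\ge c\min\Big\{1,\sqrt{L^{1/4}/m}\Big\}.$$

**Remark 3.5.** For fixed stepsizes, (3) improves on [1] once $\log L$ exceeds a multiple of $s$. Theorem 3.2 shows that the dependence on depth cannot saturate at a lower level. The sparsity in our bounds comes from the threshold. We do not address the conjecture in [1] about sparse data and a restricted isometry property, and we do not claim that the exponent $1/4$ is optimal.

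### 3.2 Examples

**Learning a dictionary.** For all $\Phi\in\mathbb R^{N\times N}$ with $\|\Phi\|\le1$ we have $K=N^2$. Let $1024\le s\le N$, and apply Theorem 3.2 with $\lfloor N/4\rfloor^2$ parameters. In the worst case over distributions and over $\|A\|\le1$, the expected uniform error over all depths has exact order $\min\{1,\sqrt{N^2s/m}\}$. The upper bound also covers orthogonal dictionaries.

**Convolutional dictionaries.** Here $K$ is the number of filter coefficients. The bound (3) contains neither the depth nor the size of the image.

**Learned stepsizes.** For a fixed dictionary, $C(s+\log(1/\delta))/\varepsilon^2$ samples give error at most $\varepsilon$ for all schedules of all lengths at once.

**The Lasso decoder.** By dominated convergence, (3) extends to pointwise limits of networks. ISTA with constant stepsize $1/2$ converges to a minimizer of (1) [4]. Hence (3) holds for the exact Lasso decoder. If there are several minimizers, it holds for the one selected by ISTA.

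## 4 Rademacher Complexity and Auxiliary Estimates

### 4.1 Dudley's integral

Let $\mathcal N(\mathcal H,\varepsilon)$ be the covering number of the set of loss vectors $(\ell(h,x_i,y_i))_{i\in[m]}$, $h\in\mathcal H$, in the norm $m^{-1/2}\|\cdot\|$. We allow arbitrary centers. The Rademacher bound [19, Theorem 26.5], applied to $\pm\ell$, and Dudley's inequality [20, Theorem 8.23] give, with probability at least $1-\delta$,

$$\sup_{h\in\mathcal H}\mathrm{GE}(h)\le\frac C{\sqrt m}\int_0^2\sqrt{\log\mathcal N(\mathcal H,\varepsilon)}\,d\varepsilon+C\sqrt{\frac{\log(2/\delta)}m}. \tag{4}$$

### 4.2 Bounding the iterates

Fix an admissible $F$. Its *slope* $a(z)=\min\{\|p\|:p\in\partial F(z)\}$ is lower semicontinuous. Besides the ISTA steps $T_\tau$, $0\le\tau\le1$, we use the implicit steps

$$P_\tau z=\arg\min_v\Big\{\tau F(v)+\tfrac12\|v-z\|^2\Big\},\qquad\tau\ge0.$$

We call either map a *step of length* $\tau$. Both are nonexpansive. Parts (a) and (b) of the next lemma are standard.

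**Lemma 4.1.** Let $z^+$ arise from $z$ by a step of length $\tau>0$, and put $g=(z-z^+)/\tau$. For every $v$ and every $\hat z$ on the segment $[z,z^+]$:

(a) $a(z^+)\le\|g\|\le a(z)$;

(b) $2\tau\big(F(z^+)-F(v)\big)\le\|z-v\|^2-\|z^+-v\|^2$;

(c) $\langle g,v-\hat z\rangle\le F(v)-F(\hat z)+\frac\tau2\big(a(z)^2-a(z^+)^2\big)$.

*Proof.* Write $F=f+\psi$. For an implicit step, read $f=0$, $B=0$ and $\psi=F$ in this proof. In both cases $g-\nabla f(z)\in\partial\psi(z^+)$. Therefore

$$\Lambda(v)=f(z)+\langle\nabla f(z),v-z\rangle+\psi(z^+)+\langle g-\nabla f(z),v-z^+\rangle$$

is an affine minorant of $F$ with gradient $g$. Let $p\in\partial F(z)$ have norm $a(z)$. Since $p-\nabla f(z)\in\partial\psi(z)$,

$$0\le F(z)-\Lambda(z)\le\tau\langle p-g,g\rangle\le\tfrac\tau2\big(a(z)^2-\|g\|^2\big).$$

The vector $g-\tau B^\top Bg$ belongs to $\partial F(z^+)$ and has squared norm at most $\|g\|^2-\tau\|Bg\|^2$. Hence

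$$0\le F(z^+)-\Lambda(z^+)=\tfrac{\tau^2}2\|Bg\|^2\le\tfrac\tau2\big(\|g\|^2-a(z^+)^2\big).$$

These two estimates give (a). They also give (c), because $F-\Lambda$ is convex. Finally, the second estimate yields $F(z^+)\le F(v)+\langle g,z^+-v\rangle+\frac\tau2\|g\|^2$, which is (b). ∎

Every $z$ with $F(z)\le F(0)$ has $\|z\|_1\le R/2$, since $F(0)\le1/2$. If $F(z^+)>F(0)$, then (b) with $v=0$ gives $\|z^+\|\le\|z\|$. Thus every step maps $\mathbb B$ into itself.

Along steps starting at $0$ we have $a(z)\le a(0)\le1$. We also have $F(z)\le1/2$ by (b), and so $\|\nabla f(z)\|\le1$. Hence $\lambda\sqrt{|\operatorname{supp}z|}\le a(z)+\|\nabla f(z)\|\le2$, and the iterates are $4s$-sparse.

Consider a sequence of steps $z_0,\dots,z_k$ with $z_0\in\mathbb B$. Put $t_l=\tau_1+\dots+\tau_l$, $a_l=a(z_l)$ and $\Delta_l=F(z_l)-F(z^*)$, where $z^*$ is a minimizer. Using (b) with $v=z_{l-1}$ and with $v=z^*$ gives

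$$\tfrac12\tau_la_l^2\le\Delta_{l-1}-\Delta_l,\qquad\sum_l\tau_l\Delta_l\le\tfrac12\|z_0-z^*\|^2. \tag{5}$$

In particular $\Delta_l\ge\frac12a_k^2(t_k-t_l)$, and therefore $\|z_0-z^*\|^2\ge\frac12a_k^2\big(t_k^2-\sum_l\tau_l^2\big)$. Since $\|z_0-z^*\|\le3R/2$, we conclude that

$$a_k\le3R/t_k\qquad\text{if all }\tau_l\le t_k/2. \tag{6}$$

**Lemma 4.2.** Two sequences of steps $(z_l)_{l\le k}$ and $(\tilde z_l)_{l\le\tilde k}$ for the same $F$, with the same total length, satisfy

$$\|z_k-\tilde z_{\tilde k}\|^2\le\|z_0-\tilde z_0\|^2+\sum_l\tau_l^2(a_{l-1}^2-a_l^2)+\sum_l\tilde\tau_l^2(\tilde a_{l-1}^2-\tilde a_l^2).$$

*Proof.* Interpolate both sequences linearly in time. The squared distance of the interpolants has derivative $2\langle g,\tilde z-z\rangle+2\langle\tilde g,z-\tilde z\rangle$. Apply Lemma 4.1(c) to both terms. The values of $F$ cancel, and integration gives the claim. ∎

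Consequently, sequences of total length $t$ starting at $z$ have a common limit $\varphi_tz$ as their longest step tends to zero. This is the gradient flow of $F$. It is a semigroup of nonexpansive maps preserving $\mathbb B$. Passing to the limit in the estimates above gives, for starting points in $\mathbb B$,

$$\|z_k-\varphi_{t_k}z_0\|\le a(z_0)\max_l\tau_l,\qquad\|\varphi_tz-z\|\le t\,a(z),\qquad a(\varphi_tz)\le3R/t. \tag{7}$$

### 4.3 Counting sign patterns

Let $\mathcal P$ be a list of polynomials in $(\xi,t)\in\mathbb R^k\times\mathbb R$. The *type* of $\xi$ is the pair consisting of the vector $\operatorname{sign}\mathcal P(\xi,1)$ and the set $\{\operatorname{sign}\mathcal P(\xi,t):t>0\}$.

**Lemma 4.3.** Consider $\nu$ lists, each with at most $q$ polynomials of degree at most $\Delta$. As $\xi$ ranges over $\mathbb R^k$, the $\nu$-tuple of its types takes at most $\big((2q\Delta)^C(1+\nu/k)\big)^k$ values.

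*Proof.* We use two facts from real algebraic geometry.

The first is Collins' projection theorem [21, Theorem 5.16 and Section 11.1]. For one such list there are at most $(2q\Delta)^C$ polynomials in $\xi$, of degree at most $2\Delta^2$, with the following property. If their signs are constant on a connected semialgebraic set $V$, then $V\times\mathbb R$ splits into graphs of finitely many continuous functions on $V$ and the bands bounded by them. On each of these pieces the original list has constant signs.

The second is that the sign conditions of $q'$ polynomials of degree at most $\Delta'$ on $\mathbb R^k$ have at most $(C\Delta'(1+q'/k))^k$ connected components in total [22].

Add $t$ and $t-1$ to each list. By the first fact, the type is then constant on every such $V$. Apply the second fact to the union of the $\nu$ projected lists. ∎

## 5 Proofs of the Upper Bounds

We first replace a network by a bounded number of layers followed by the flow. We then show that the flow enters a coordinate subspace of dimension at most $4s$ after a bounded time. Finally we treat the remaining, unbounded time within that subspace.

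### 5.1 Compressing the stepsizes

**Lemma 5.1.** Let $0<\kappa\le1/4$ and $M=\lfloor5\kappa^{-1}\log(1/\kappa)\rfloor$. For all $\tau_1,\dots,\tau_L\in(0,1]$ there are $\tilde\tau_1,\dots,\tilde\tau_M\in[0,1]$ and $u\in[0,L]$ such that, for every admissible $F$,

$$\|T_{\tau_L}\cdots T_{\tau_1}0-\varphi_uT_{\tilde\tau_M}\cdots T_{\tilde\tau_1}0\|\le9\kappa R.$$

*Proof.* Let $k$ be the last index with $1+t_k\le1/\kappa$, and put $u=t_L-t_k$. If $k<L$, then $t_k\ge1/(2\kappa)\ge2$, so (6) and (7) give $\|z_L-\varphi_uz_k\|\le6\kappa R$. This also holds if $k=L$.

Mark the step $l\le k$ if $(1+t_{l-1},1+t_l]$ contains an integer power of $1+\kappa$. At most $2\kappa^{-1}\log(1/\kappa)$ steps are marked. A maximal group of consecutive unmarked steps starting at time $t$ has total length at most $\kappa(1+t)\le1$. Replace each group by one ISTA step of the same total length. The new schedule has at most $M$ steps, and we pad it with zeros.

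Use Lemma 4.2 on each group and nonexpansiveness on each marked step. The squared distance between $z_k$ and the new endpoint is at most $\kappa^2(V+\tilde V)$, where $V=\sum_l(1+t_{l-1})^2(a_{l-1}^2-a_l^2)$ and $\tilde V$ is the same sum for the new schedule. Two summations by parts and (5) give

$$V\le a_0^2+3\sum_l(1+t_{l-1})\tau_la_l^2\le1+6\Big(\Delta_0+\sum_l\tau_l\Delta_l\Big)\le4+\tfrac34R^2\le3R^2.$$

The same bound holds for $\tilde V$. The distance is thus at most $3\kappa R$, and $\varphi_u$ does not increase it. ∎

### 5.2 Perturbation and localization

Call two admissible functionals with the same $y$ *$\rho$-close* if $\|B-B'\|\le\rho$ and $|\lambda-\lambda'|\le\rho$. In this case

$$\|\nabla f(z)-\nabla f'(z)\|\le3\rho R\qquad(z\in\mathbb B). \tag{8}$$

**Lemma 5.2.** If $F$ and $F'$ are $\rho$-close, $\tau_l,\tau_l'\in[0,1]$ and $u,u'\in[0,U]$, then

$$\|\varphi_uT_{\tau_M}\cdots T_{\tau_1}0-\varphi'_{u'}T'_{\tau'_M}\cdots T'_{\tau'_1}0\|\le\sum_l|\tau_l-\tau_l'|+|u-u'|+6s\rho(M+U).$$

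*Proof.* For a convex function $\psi$, $\alpha>0$ and $\beta\ge0$, the resolvent identity gives

$$\|\operatorname{prox}_{\alpha\psi}v-\operatorname{prox}_{\beta\psi}v\|\le|1-\beta/\alpha|\,\|v-\operatorname{prox}_{\alpha\psi}v\|.$$

Let $z\in\mathbb B$ with $a(z)\le1$. Taking $\psi=\lambda\|\cdot\|_1+\langle\nabla f(z),\cdot\rangle$ and $v=z$ gives $\|T_\tau z-T_{\tau'}z\|\le|\tau-\tau'|$.

Next take $\psi=\|\cdot\|_1$ and $v=z-\tau'\nabla f(z)$. Then $\|v-T_{\tau'}z\|\le3\tau'R$ and $|1-\lambda'/\lambda|\le\rho R$. Together with (8), this gives $\|T_{\tau'}z-T'_{\tau'}z\|\le6s\rho\tau'$. Hence, for every $z'$,

$$\|T_\tau z-T'_{\tau'}z'\|\le\|z-z'\|+|\tau-\tau'|+6s\rho\tau'.$$

Iterate this along the unprimed trajectory, on which $a\le1$. For the flows, use $k$ steps of lengths $u/k$ and $u'/k$ and let $k\to\infty$. ∎

**Lemma 5.3.** Let $\rho_0=(10s)^{-2}$. For every admissible $\bar F$ there is a nonempty set $I\subset[N]$ with $|I|\le4s$ and the following property. Suppose that $F$ is $\rho_0$-close to $\bar F$, and that $z\in\mathbb B$ has slope $a(z)\le\rho_0$ for $F$. Then $z$ is supported in $I$, and the flow of $F$ from $z$ equals the flow of the restriction of $F$ to $\mathbb R^I$.

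*Proof.* Let $\bar z$ minimize $\bar F$, and put $I=\{j:|\nabla_j\bar f(\bar z)|\ge1/(2R)\}$. Since $\|\nabla\bar f(\bar z)\|\le1$, we have $|I|\le4s$. If $I$ is empty, add any index.

Convexity gives $F(z)\le F(0)+\rho_0R\le1$, so $\|z\|_1\le R$. On the $\ell_1$-ball of radius $R$ we have $|F-\bar F|\le3\rho_0s$. Also $F(z)-F(\bar z)\le\rho_0\|z-\bar z\|\le2\rho_0s$. Optimality of $\bar z$ now yields

$$\tfrac12\|\bar B(z-\bar z)\|^2\le\bar F(z)-\bar F(\bar z)\le8\rho_0s.$$

If $z_j\ne0$, then $|\nabla_jf(z)|\ge\lambda-\rho_0$. By (8),

$$|\nabla_j\bar f(\bar z)|\ge\frac1R-\rho_0-3\rho_0R-4\sqrt{\rho_0s}\ge\frac1{2R},$$

so $j\in I$.

By Lemma 4.1(a), the point $P_\tau z$ satisfies the same hypotheses as $z$. It is therefore supported in $I$ and equals the implicit step for the restricted functional. Iterate and pass to the limit. ∎

### 5.3 Comparing flows over unbounded times

In this subsection the functionals are admissible and defined on $\mathbb R^d$. Put

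$$\theta=(G,b,\lambda)=(B^\top B,B^\top y,\lambda).$$

The map $P_t$ depends only on $t\theta$. The lists of polynomials below depend only on $d$, $R$ and the accuracy.

**Lemma 5.4.** For $0<\eta\le1/2$ there is a list $\mathcal Q$ of at most $C^d/\eta$ polynomials in $\theta$, of degree at most $d+1$, with the following properties.

(a) If $t,t'>0$ and $\operatorname{sign}\mathcal Q(t\theta)=\operatorname{sign}\mathcal Q(t'\theta')$, then $\|P_t-P'_{t'}\|_{\mathbb B}\le\eta R$.

(b) For every $F$ and $u>0$ there is a set $Z\subset\mathbb Z$ with $|Z|\le C^d\log(1/\eta)$ such that $\|P_{2^{-i}u}-P_{2^{-j}u}\|_{\mathbb B}\le\eta R$ whenever $i\le j$ and $\{i,\dots,j\}\cap Z=\emptyset$.

*Proof.* Dividing $z$, $b$ and $\lambda$ by $R$, we may take $\mathbb B$ to be the unit ball. We absorb $t$ into $\theta$ and write $P$ for $P_t$.

*Step 1: affine forms.* For $\varsigma\in\{0,\pm1\}^d$ with support $J$, let $p=p^\varsigma(z)$ be supported in $J$ with

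$$p_J=(\mathrm{Id}+G_{JJ})^{-1}(z_J+b_J-\lambda\varsigma_J).$$

By the optimality conditions, $Pz=p$ whenever

$$\varsigma_jp_j\ge0\quad(j\in J),\qquad\lambda\pm(z+b-Gp)_j\ge0\quad(j\notin J).$$

These conditions hold for $\varsigma=\operatorname{sign}(Pz)$. Collect their left-hand sides and the expressions $x-p_j$, $j\in[d]$, where $x$ is a new real variable. Multiply each by $\det(\mathrm{Id}+G_{JJ})>0$.

Over all $\varsigma$ we obtain at most $q=3d\,3^d$ forms $\langle v(\theta),(z,x,1)\rangle$. The entries of $v(\theta)\in\mathbb R^{d+2}$ are polynomials of degree at most $d+1$. The signs of these forms determine whether $(Pz)_j<x$, by a rule that does not depend on $\theta$.

*Step 2: the directions of the forms determine $P$.* Write $[v]=v/\|v\|_\infty$ and $[0]=0$. Put $\varrho=\eta/(16d)$ and $\gamma=\varrho/(4q(d+2))$. We claim that

$$\|[v(\theta)]-[v(\theta')]\|_\infty\le\gamma\ \text{ for all forms}\quad\Longrightarrow\quad\|P-P'\|_{\mathbb B}\le\eta. \tag{9}$$

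Otherwise, after possibly exchanging $P$ and $P'$, there are $z_0\in\mathbb B$ and $j$ with $(P'z_0)_j-(Pz_0)_j>\eta/\sqrt d$. Let $x_0\in[-1,1]$ be the midpoint of these two values. Let $\zeta$ be uniformly distributed in the cube of half side $\varrho$ around $(z_0,x_0,1)$, and write $\zeta/\zeta_{d+2}=(z,x,1)$.

Then $\|(z,x)-(z_0,x_0)\|_\infty\le\eta/(4d)$. Nonexpansiveness gives $(Pz)_j<x<(P'z)_j$. Hence, for every $\zeta$, some form has different signs at $\zeta$ for $\theta$ and $\theta'$. For this form $v(\theta)\ne0$, because $\gamma<1$, and

$$|\langle[v(\theta)],\zeta\rangle|\le\gamma\|\zeta\|_1\le2(d+2)\gamma.$$

For a fixed nonzero form, condition on all coordinates of $\zeta$ except one whose coefficient is $\pm1$. This shows that the last event has probability at most $2(d+2)\gamma/\varrho=1/(2q)$. A union bound gives $1\le1/2$, which proves (9).

*Step 3: proof of (a).* Let $Q=\lceil1/\gamma\rceil$. Let $\mathcal Q$ consist of the polynomials $Qv_i-kv_j$, for all forms $v$, all $i,j\in[d+2]$ and all integers $|k|\le Q$. Their signs determine the signs of the entries of $v$ and which entries have maximal modulus. They also determine the ratios to such an entry up to $1/Q$. Thus (9) applies.

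*Step 4: proof of (b).* For the data $\theta$ of $F$, expand $v(t\theta)=\sum_{i=0}^{d+1}v^{(i)}t^i$, and put $\mu=\gamma/(4(d+1))$. Take two nonzero terms of this sum. The set of $\log_2(u/t)$ for which the ratio of their $\ell_\infty$-norms lies in $[\mu,1/\mu]$ is an interval of length at most $2\log_2(1/\mu)$.

There are at most $q(d+2)^2$ such intervals. Let $Z$ contain all integers within distance one of them. It has the stated size.

If $\{i,\dots,j\}$ avoids $Z$, then the real interval $[i,j]$ avoids all these intervals. On the corresponding range of $t$, each nonzero form has one fixed term that exceeds all others by the factor $1/\mu$. The direction $[v(t\theta)]$ is then within $2(d+1)\mu=\gamma/2$ of the constant direction of that term. Apply (9). ∎

Lemma 5.4 concerns a single implicit step, whereas the flow involves unboundedly many time scales. The following theorem is the main technical result.

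**Theorem 5.5.** For $0<\varepsilon\le1/2$ there is a list $\mathcal P$ of at most $(2^d/\varepsilon)^C$ polynomials in $\theta$, of degree at most $d+1$, with the following property. Write $\chi_F(t)=\operatorname{sign}\mathcal P(t\theta)$. If $u,u'>0$ and

$$\chi_F(u)=\chi_{F'}(u'),\qquad\{\chi_F(t):t>0\}=\{\chi_{F'}(t):t>0\},$$

then $\|\varphi_u-\varphi'_{u'}\|_{\mathbb B}\le\varepsilon R$.

*Proof.* Let $r=2^k$ and $\eta=r^{-2}$, with $k\ge1$ chosen at the end. All distances between maps are taken in $\|\cdot\|_{\mathbb B}$. We begin with two estimates.

*Doubling the time.* For $t,t'>0$,

$$\|P_{t/r}-P'_{t'/r}\|\le\eta R\quad\Longrightarrow\quad\|\varphi_{2t}-\varphi'_{2t'}\|\le\|\varphi_t-\varphi'_{t'}\|+7R/r. \tag{10}$$

Indeed, (7) gives $\|\varphi_{2t}-(P_{t/r})^r\varphi_t\|\le3R/r$, and likewise for $F'$. The two $r$-fold compositions differ by at most $r\eta R=R/r$.

*Skipping an idle period.* For $0\le t\le\bar t$ with $\bar t>0$,

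$$\|P_{t/r}-P_{\bar t}\|\le3\eta R\quad\Longrightarrow\quad\|\varphi_t-\varphi_{\bar t}\|\le18R/r. \tag{11}$$

To see this, put $v=\varphi_tz$ and $\bar v=P_{\bar t}v$. Lemma 4.1(a) and (7) give $\|v-P_{t/r}v\|\le3R/r$, which is trivial for $t=0$. Hence $\|v-\bar v\|\le6R/r$ and $a(\bar v)\le\|v-\bar v\|/\bar t$. In time $\bar t-t$ the flow therefore moves $\bar v$ by at most $6R/r$. By nonexpansiveness it moves $v$ by at most $18R/r$.

*Active scales.* Put $t_j=2^{-j}u$ for $j\ge0$, so that $t_j/r=t_{j+k}$. Take $\mathcal Q$ and $Z$ from Lemma 5.4. Call $j\ge0$ *active* if $j=0$ or if $\{j-1,\dots,j+k+1\}$ meets $Z$. The number of active indices is at most an integer $k_0\le C^dk^2$ that does not depend on $F$ or $u$. Define

$$\mathcal P=\{\theta\mapsto p(2^{-i}\theta):\ p\in\mathcal Q,\ 0\le i\le k_0+k\}.$$

Split the active indices into maximal blocks of consecutive integers. For a block with smallest index $\alpha$, choose $t'_\alpha>0$ with $\chi_{F'}(t'_\alpha)=\chi_F(t_\alpha)$. For $\alpha=0$ choose $t'_0=u'$. For the other indices in the block, put $t'_j=2^{\alpha-j}t'_\alpha$. By Lemma 5.4(a), every active $j$ satisfies

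$$\|P_{t_j}-P'_{t'_j}\|\le\eta R,\qquad\|P_{t_j/r}-P'_{t'_j/r}\|\le\eta R. \tag{12}$$

Put $e_j=\|\varphi_{t_j}-\varphi'_{t'_j}\|$ for active $j$. We bound $e_0$ by passing through the active indices.

Within a block, (10) gives $e_{j-1}\le e_j+7R/r$.

Let $j$ be the largest index of a block and $i$ the smallest index of the next block. The indices between them are inactive, so $\{j,\dots,i+k\}$ avoids $Z$. The four maps $P_{t_j},P_{t_j/r},P_{t_i},P_{t_i/r}$ are thus pairwise within $\eta R$. By (12), their primed counterparts are pairwise within $3\eta R$. Hence (11) applies to both flows, whichever of $t'_i$ and $t'_j$ is larger. This gives $e_j\le e_i+36R/r$.

Finally, let $j$ be the largest active index. No integer $i\ge j$ lies in $Z$, and $P_{t_i}\to\mathrm{Id}$ pointwise. Hence $P_{t_j}$ and $P'_{t'_j}$ are both within $2\eta R$ of the identity. Now (11) with $t=0$ gives $e_j\le36R/r$.

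Summing these estimates yields $e_0\le36k_0R/r\le C^dk^22^{-k}R$. This is at most $\varepsilon R$ for some $k\le C(d+\log(1/\varepsilon))$. For that $k$, the list $\mathcal P$ has the stated size. ∎

### 5.4 Covering number estimates and proof of the main result

*Proof of Theorem 3.1.* Fix the sample and $0<\varepsilon\le1/2$. Apply Lemma 5.1 with $\kappa=\varepsilon/(9R)$. At every input, each $h\in\mathcal H^L$ is within $\varepsilon$ of one reduced decoder

$$y\mapsto\sigma\big(D(w)\,\varphi_uT_{\tau_M}\cdots T_{\tau_1}0\big),\qquad\tau_l\in[0,1],\quad0\le u\le L,$$

with $u$ finite. It suffices to cover the reduced decoders.

*Step 1: times $u\le U$.* Let $U\ge1$ and $\rho=\min\{\rho_0,\varepsilon/(6s(M+U))\}$. Partition the parameters $(w,\lambda,\tau_1,\dots,\tau_M)$ into *cells* on which $B$, $D$ and $\lambda$ vary by at most $\rho$ and each $\tau_l$ varies by at most $\varepsilon/M$. Partition $[0,U]$ into intervals of length at most $\varepsilon$.

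The pairs $(B(w),D(w))$ form a set of diameter at most $2$ in an affine space of dimension at most $K$, normed by the larger of the two spectral norms. By the volumetric estimate, $(C/\rho)^K$ parts suffice for $w$. The logarithm of the number of pairs of a cell and an interval is therefore at most

$$E(U)=CK\log(sU/\varepsilon)+C\,\frac R\varepsilon\log^2(s/\varepsilon).$$

On each such pair, the final hidden state varies by at most $3\varepsilon$, by Lemma 5.2. The loss varies by at most $3\varepsilon+\rho R\le4\varepsilon$. For finite $L$ this proves

$$\log\mathcal N(\mathcal H^L,5\varepsilon)\le E(L). \tag{13}$$

*Step 2: times $u>U$.* Now take $U=3R/\rho_0=300s^{5/2}$. Fix a cell and write $u=U+\tilde u$ with $\tilde u>0$.

For the input $y_i$, the state $\varphi_UT_{\tau_M}\cdots T_{\tau_1}0$ varies by at most $3\varepsilon$ on the cell. By (7), its slope is at most $\rho_0$. Apply Lemma 5.3 with one member of the cell as $\bar F$. From that state on, the flow is that of the restricted functional on a set $I_i$ of at most $4s$ coordinates. The set $I_i$ depends only on $i$ and the cell.

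The data $\theta_i(w,\lambda)$ of this restricted functional are polynomials of degree at most two. Take the list $\mathcal P$ from Theorem 5.5 with $d=|I_i|$ and accuracy $\varepsilon/R$, and define

$$\mathcal P_i(\xi,t)=\mathcal P\big(t\,\tilde u\,\theta_i(w,\lambda)\big),\qquad\xi=(w,\lambda,\tilde u)\in\mathbb R^{K+2}.$$

This list has at most $(2^s/\varepsilon)^C$ members, of degree at most $Cs$. Suppose that two decoders in the cell have the same type for $\mathcal P_i$. By Theorem 5.5, their remaining flows differ by at most $\varepsilon$ on $\mathbb B\cap\mathbb R^{I_i}$. Their losses on sample $i$ then differ by at most $5\varepsilon$.

*Step 3: counting.* Take $H\ge2$ decoders from Step 2, in the same cell, whose loss vectors have pairwise distance greater than $10\varepsilon$. The losses lie in $[0,2]$. Each pair therefore differs by more than $5\varepsilon$ on a fraction at least $\varepsilon^2$ of the samples.

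Draw $\nu=\lceil2\varepsilon^{-2}\log H\rceil$ sample indices independently and uniformly. Since $\binom H2e^{-\varepsilon^2\nu}<1$, some choice of indices distinguishes all pairs in this sense. The $H$ decoders then have distinct tuples of types. Lemma 4.3 gives

$$\frac{\log H}{K+2}\le C\big(s+\log(1/\varepsilon)\big)+\log\Big(2+\frac{2\log H}{\varepsilon^2(K+2)}\Big).$$

It follows that $\log H\le CK(s+\log(1/\varepsilon))$. A maximal separated family is a $10\varepsilon$-cover. Summing over the cells and including the decoders with $u\le U$, we obtain

$$\log\mathcal N(\mathcal H^\infty,11\varepsilon)\le CK\big(s+\log(1/\varepsilon)\big)+C\,\frac R\varepsilon\log^2(s/\varepsilon). \tag{14}$$

Insert (13) or (14) into (4), and use $\int_0^1\varepsilon^{-1/2}\log(s/\varepsilon)\,d\varepsilon\le C\log s$. This proves the first bound. The bound (3) follows from $\sqrt s\log^2s\le Cs$. ∎

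*Proof of Theorem 3.3.* Put $\varepsilon'=\varepsilon/L^*$ and $U=3R/\min\{\rho_0,\varepsilon'\}$. The *head* of a run is its shortest initial segment of total length at least $U$, or the whole run if there is no such segment. The rest is its *tail*.

Let $\rho=\min\{\rho_0,\varepsilon'/(6s(U+1))\}$. Partition $\mathcal W$ into $(C/\rho)^K$ cells on which $D$ and all $B_l$ vary by at most $\rho$. This is the volumetric estimate for the maximum of all these norms.

Fix a cell, a sample and a run. All layers preserve $\mathbb B$. By (8), the map computed by the head varies by at most $\varepsilon'$ in $\|\cdot\|_{\mathbb B}$. If the tail is nonempty, the slope after the head is at most $\min\{\rho_0,\varepsilon'\}$, by (6). By (7) and Lemma 5.3, the tail is then within $\varepsilon'$ of a flow on a fixed set of at most $4s$ coordinates.

Assign to this flow a list as in Step 2 above, with accuracy $\varepsilon'/R$ and $\xi=w$. For two parameters of equal type, the maps of the run differ by at most $4\varepsilon'$ on $\mathbb B$. If the types agree for all runs, nonexpansiveness shows that the losses differ by at most $5\varepsilon$.

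Step 3, now with at most $\nu L^*$ lists, gives $\log\mathcal N(\mathcal H,10\varepsilon)\le CK(s+\log(L^*/\varepsilon))$. Apply (4). ∎

## 6 Proofs of the Lower Bounds

Both constructions use a standard consequence of shattering.

**Lemma 6.1.** Let $y_\nu$, $\nu\in[M]$, be inputs with two targets $x_\nu^\pm$ each. Let $b\in\mathbb R$ and $\gamma>0$. Suppose that for every $\omega\in\{0,1\}^M$ there is $h_\omega\in\mathcal H$ such that

$$\Delta_\omega(\nu)=\ell(h_\omega,x_\nu^-,y_\nu)-\ell(h_\omega,x_\nu^+,y_\nu)$$

is at least $b+\gamma$ if $\omega_\nu=1$ and at most $b-\gamma$ if $\omega_\nu=0$. Then the uniform distribution on the $2M$ pairs satisfies

$$\mathbb E\sup_{h\in\mathcal H}\mathrm{GE}(h)\ge\frac{\gamma}{2\sqrt{1+3m/M}}.$$

*Proof.* Let $X_\nu$ be the sum of the signs of the samples with index $\nu$. Flipping all signs preserves the law of the sample and changes the empirical loss of $h_\omega$ by $m^{-1}\sum_\nu X_\nu\Delta_\omega(\nu)$. Choose $\omega_\nu=1$ exactly when $X_\nu>0$. Since $\mathbb EX_\nu=0$, we get $2\,\mathbb E\sup\mathrm{GE}\ge\gamma m^{-1}\sum_\nu\mathbb E|X_\nu|$.

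With $\mu=m/M$ we have $\mathbb EX_\nu^2=\mu$ and $\mathbb EX_\nu^4\le\mu+3\mu^2$. Hölder's inequality gives $\mathbb E|X_\nu|\ge\mu/\sqrt{1+3\mu}$. ∎

### 6.1 Optimality of the rate

*Proof of Theorem 3.2.* We store a multiple of $s$ bits in each weight and let the Lasso extract them. Put

$$\lambda=s^{-1/2}\le\tfrac1{32},\qquad p=\lfloor\sqrt K\rfloor,\qquad k=\lfloor s/256\rfloor,\qquad q=2k+1.$$

Then $q+1\le s/64$. The inputs are indexed by $\nu=(i,j,t)\in[p]\times[p]\times[k]$, so their number is $M\ge cKs$. There are finitely many pairs $(\omega,\nu)$, and all auxiliary constants below are chosen uniformly over them.

*Step 1: storing the bits.* Let $\psi(a)=2a-4(a-\frac12)_+$ be the tent map on $[0,1]$. It maps each of $(0,\frac12)$ and $(\frac12,1)$ onto $(0,1)$. Given $\omega$, we can therefore choose $W\in(0,1)^{p\times p}$ such that

$$\psi^{t-1}(W_{ij})<\tfrac12\ \text{ if }\omega_{ijt}=1,\qquad\psi^{t-1}(W_{ij})>\tfrac12\ \text{ if }\omega_{ijt}=0. \tag{15}$$

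*Step 2: reading an entry.* For $z\in\mathbb R^p$, $u=(u_0,\dots,u_q)$ and small $\beta>0$, let

$$F_0=\tfrac12\big\|\tfrac12z-\tfrac14e_j\big\|^2+\tfrac12\big\|\beta Wz-\tfrac14e_i\big\|^2+\tfrac12\Big(4\lambda\sum_{r=0}^qu_r-\tfrac12\Big)^2+\lambda\|z\|_1+\lambda\|u\|_1.$$

This functional separates in $z$ and $u$. For small $\beta$, its unique minimizer in $z$ is $\zeta e_j$, where

$$\zeta=\frac{1/8-\lambda+\beta W_{ij}/4}{1/4+\beta^2\|We_j\|^2}=\tfrac12-4\lambda+\beta W_{ij}+O(\beta^2).$$

Indeed, the other partial derivatives of the quadratic part are $O(\beta)$ at this point, and hence smaller than $\lambda$ in modulus. The affine function $\alpha(z)=(\sum_rz_r-\frac12+4\lambda)/\beta$ thus takes the value $W_{ij}+O(\beta)$. Choose $\beta$ so small that this value also satisfies (15).

Since $\|u\|_1\ge\sum_ru_r$, with equality exactly for $u\ge0$, the minimizers in $u$ form the simplex

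$$u\ge0,\qquad\sum_ru_r=\frac1{16\lambda}\ge2.$$

*Step 3: extracting a bit.* For $r\in[k]$ define

$$g_r=\big(\psi^{r-1}(\alpha)-\tfrac12\big)_+,\qquad g_{k+r}=(g_r-\mathbf 1_{r\ne t})_+,\qquad g_q=\Big(1-\Gamma\sum_{r=1}^kg_{k+r}\Big)_+.$$

The last sum equals $g_t$. For large $\Gamma$ we therefore have $g_q=\omega_\nu$. Moreover, $\psi^{r-1}(\alpha)$ is an affine function of $\alpha,g_1,\dots,g_{r-1}$.

Put $u_r^*=g_r/q$ for $1\le r<q$, and $u_q^*=g_q$. These numbers have sum less than $2$. They satisfy

$$u_r^*=\big(\Lambda_r(\zeta e_j,u_1^*,\dots,u_{r-1}^*)+c_{r,t}\big)_+,$$

where the linear forms $\Lambda_r$ do not depend on $(\omega,\nu)$ and the constants $c_{r,t}$ depend on $(\omega,\nu)$ only through $t$.

Let $F_r=\frac12\big(u_r-\Lambda_r(z,u_1,\dots,u_{r-1})-c_{r,t}\big)^2$ for $r\in[q]$. Let $\mathcal C_{-1}$ be the whole space, and let $\mathcal C_r$ be the set of minimizers of $F_r$ on $\mathcal C_{r-1}$. For $r\ge1$, this minimization fixes $u_r=u_r^*$, with $u_0$ available to absorb the remaining mass. Thus $\mathcal C_q$ is a single point, and it has $u_q=\omega_\nu$.

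*Step 4: one Lasso functional.* Fix a small open neighborhood $O$ of this point. Put $H_q=F_q$ and $H_{r-1}=F_{r-1}+\varepsilon_rH_r$.

Suppose that the minimizers of $H_r$ on $\mathcal C_{r-1}$ lie in $O$, as is true for $r=q$. As $\varepsilon_r\downarrow0$, the minimizers of $H_{r-1}$ on $\mathcal C_{r-2}$ stay bounded, and each cluster point minimizes $H_r$ on $\mathcal C_{r-1}$. They therefore lie in $O$ for all small $\varepsilon_r$. Choosing $\varepsilon_q,\dots,\varepsilon_1$ in this order, we find that all minimizers of $H_0$ lie in $O$. The last constant $\varepsilon_1$ may be arbitrarily small.

The functional $H_0$ has the form (1). Its matrix $B$ consists of the blocks $\frac12\mathrm{Id}$ and $\beta W$ acting on $z$, the row $4\lambda(1,\dots,1)$ acting on $u$, and $q$ rows of size $O(\sqrt{\varepsilon_1})$. It does not depend on $\nu$ and is affine in $W$. Since $4\lambda\sqrt{q+1}\le\frac12$, its norm is as close to $\frac12$ as we wish. The input is

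$$y_\nu=\big(\tfrac14e_j,\ \tfrac14e_i,\ \tfrac12,\ O(\sqrt{\varepsilon_1})\big),$$

and it does not depend on $\omega$.

*Step 5: the dictionary.* Pad $B$ with zeros to size $(N-1)\times N$, and pad $y_\nu$ accordingly. This is possible because $2p+q+2\le N$. Form $\Phi$ by appending the row that returns $u_q/2$. Then $B=A\Phi$ and $\|\Phi\|\le1$, and $\Phi$ is affine in the $p^2\le K$ entries of $W$.

Put $x_\nu^\pm=(y_\nu,\pm\frac12)$. Then $Ax_\nu^\pm=y_\nu$ and $\|x_\nu^\pm\|\le1$. ISTA with $\tau=1$ converges to a minimizer [4]. At a sufficiently large depth, the output is therefore as close as we wish to

$$\big((\tfrac14-2\lambda)e_j,\ 0,\ \tfrac14,\ 0,\ \tfrac12\omega_\nu\big),$$

which lies inside the unit ball. The first $N-1$ coordinates of this vector are at distance less than $0.37$ from $y_\nu$. Hence $\Delta_\omega(\nu)\ge0.6$ if $\omega_\nu=1$, and $\Delta_\omega(\nu)\le0.1$ if $\omega_\nu=0$. Lemma 6.1 completes the proof. ∎

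### 6.2 Layer-wise thresholds

*Proof of Theorem 3.4.* We use the difference of two coordinates to accumulate information about the thresholds. Put $\kappa=1/(16\sqrt L)$, $b=\sqrt{1-\kappa^2}$ and $v=(z_2-z_3)/2$. Define

$$Bz=\Big(bz_1+\kappa v,\ \frac{z_2+z_3}{\sqrt2},\ \kappa v\Big),\qquad Dz=ve_1.$$

Both matrices have norm at most one. The inputs have the form $y=(\alpha,1/\sqrt2,-\beta)$ with $\alpha,\beta\in[\frac18,\frac14]$.

The gradient step sets $(z_2+z_3)/2$ to $\frac12$. As long as $|v|\le\frac14$, thresholding shifts $z_2$ and $z_3$ equally and leaves $v$ unchanged. A layer with threshold $\lambda$ then acts by

$$z_1^+=S_\lambda\big(\kappa^2z_1+b(\alpha-\kappa v)\big),\qquad v^+=(1-\kappa^2)v+\tfrac\kappa2(\alpha-\beta-bz_1).$$

It follows that $|z_1|\le1$ throughout, and that $|z_1-S_{\lambda_l}(\alpha)|\le\kappa/4+2\kappa^2$ after layer $l$. Since $\alpha-S_\lambda(\alpha)=\min\{\alpha,\lambda\}$, we obtain $|v_1|\le\kappa/4$ and

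$$\Big|v_{l+1}-v_l-\tfrac\kappa2\big(\min\{\alpha,\lambda_l\}-\beta\big)\Big|\le\kappa^2\qquad(l\ge1). \tag{16}$$

Let $M=\lfloor L^{1/4}/9\rfloor$ and $\mu_j=\frac18+\frac j{16M}$ for $0\le j\le2M$. Given $\omega\in\{0,1\}^M$, use a periodic sequence of thresholds whose period consists of $M$ pairs. Pair $j$ is $(\mu_{2j-1},\mu_{2j-1})$ if $\omega_j=1$, and $(\mu_{2j-2},\mu_{2j})$ if $\omega_j=0$.

For input $\nu\in[M]$, take $\alpha=\mu_{2\nu-1}$. If $j\ne\nu$, the sum of $\min\{\alpha,\cdot\}$ over pair $j$ does not depend on $\omega_j$. If $j=\nu$, it is larger by $1/(16M)$ when $\omega_\nu=1$. We can thus choose $\beta\in[\frac18,\frac14]$, depending only on $\nu$, so that the main terms in (16) add up to $(2\omega_\nu-1)\kappa/(64M)$ over each period.

Use $P=\lceil2M/\kappa\rceil$ periods and one further layer. The depth is $2MP+1\le L$. Over all periods, the main terms add up to a number with modulus in $[\frac1{32},\frac1{16}]$. An incomplete period contributes at most $\kappa M/8\le\frac1{128}$. The errors in (16), together with $v_1$, contribute at most $L\kappa^2+\kappa/4\le\frac1{128}$.

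By induction, $|v_l|\le\frac14$ holds throughout, which justifies the recursion. The final value satisfies $(2\omega_\nu-1)v\ge\frac1{64}$. For the targets $x_\nu^\pm=\pm\frac12e_1$ we have $\Delta_\omega(\nu)=2v$. Lemma 6.1 applies with $\gamma=1/32$. ∎

## References

[1] E. Schnoor, A. Behboodi, H. Rauhut. Generalization error bounds for iterative recovery algorithms unfolded as neural networks. arXiv:2112.04364, 2021.

[2] A. Behboodi, H. Rauhut, E. Schnoor. Compressive sensing and neural networks from a statistical learning perspective. In *Compressed Sensing in Information Processing*, Birkhäuser, 2022.

[3] H.-H. Chou, J. Maly, H. Rauhut. Compressive sensing – introduction and relations to deep learning. arXiv:2608.24211, 2026.

[4] I. Daubechies, M. Defrise, C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.* 57, 2004.

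[5] K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. ICML, 2010.

[6] A. Shultzman, E. Azar, M. R. D. Rodrigues, Y. C. Eldar. Generalization and estimation error bounds for model-based neural networks. ICLR, 2023.

[7] X. Chen, Y. Zhang, C. Reisinger, L. Song. Understanding deep architectures with reasoning layer. NeurIPS, 2020.

[8] S. Wu Fung, B. Berkels. A generalization bound for a family of implicit networks. arXiv:2410.07427, 2024.

[9] N. A. Mehta, A. G. Gray. On the sample complexity of predictive sparse coding. arXiv:1202.4050, 2012.

[10] M.-F. Balcan, M. Khodak, D. Sharma, A. Talwalkar. Provably tuning the ElasticNet across instances. NeurIPS, 2022.

[11] R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.* 46, 2017.

[12] D. Sharma. Gradient descent with provably tuned learning-rate schedules. arXiv:2512.05084, 2025.

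[13] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[14] R. H. Nochetto, G. Savaré, C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* 53, 2000.

[15] O. Fercoq, A. Gramfort, J. Salmon. Mind the duality gap: safer rules for the Lasso. ICML, 2015.

[16] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6, 1978.

[17] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *J. Mach. Learn. Res.* 20, 2019.

[18] C. Zach, V. Estellers. Contrastive learning for lifted networks. BMVC, 2019.

[19] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[20] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

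[21] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[22] S. Basu, R. Pollack, M.-F. Roy. On the Betti numbers of sign conditions. *Proc. Amer. Math. Soc.* 133, 2005.
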